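# Convergence of a Relaxed Gauss–Seidel Iteration for Discrete-Time Riccati-Type Equations without a Monotone Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coupled Riccati equations of Markov jump systems with multiplicative noise and possibly indefinite or singular weights. The under-relaxed Gauss–Seidel iteration, started anywhere above a solution of the Riccati inequality, converges if and only if it is bounded. Neither stabilizability nor detectability is needed. The limit solves the equations if the matrices to be inverted are nonsingular there, or if some supersolution lies above the initial point. For stabilizable systems we determine exactly when the limit is the maximal solution.

## 1. Introduction

Linear systems with multiplicative noise and Markovian jumps are common models in engineering and economics. Their quadratic optimal control leads to the equations

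$$X(i)=\mathcal P(i,\mathbf X):=Q(i,\mathbf X)-S(i,\mathbf X)R(i,\mathbf X)^\dagger S(i,\mathbf X)^T,\qquad i=1,\dots,N, \tag{1}$$

for a tuple $\mathbf X=(X(1),\dots,X(N))$ of real symmetric $n\times n$ matrices. Here

$$\begin{pmatrix}Q(i,\mathbf X)&S(i,\mathbf X)\\S(i,\mathbf X)^T&R(i,\mathbf X)\end{pmatrix}=\begin{pmatrix}Q(i)&L(i)\\L(i)^T&R(i)\end{pmatrix}+\sum_{l=0}^r\begin{pmatrix}A_l(i)^T\\B_l(i)^T\end{pmatrix}\mathcal E_i(\mathbf X)\begin{pmatrix}A_l(i)&B_l(i)\end{pmatrix}, \tag{2}$$

and $\mathcal E_i(\mathbf X)=\sum_jp_{ij}X(j)$ for a transition matrix $(p_{ij})$. The weights $Q(i)$ and $R(i)$ are only assumed symmetric. The domain of $\mathcal P$ is given by $R(i,\mathbf X)\ge0$ and $\operatorname{Ker}R(i,\mathbf X)\subseteq\operatorname{Ker}S(i,\mathbf X)$ for all $i$.

**Definition 1.1.** A point $\mathbf X$ of the domain is a *subsolution* if $\mathcal P(i,\mathbf X)\ge X(i)$ for all $i$, and a *supersolution* if the reverse inequalities hold. A solution is *maximal* if it dominates every solution. The system is *stabilizable* (in mean square) if there are gains $F(i)$ and a tuple $\mathbf V>0$ with

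$$\sum_l(A_l(i)+B_l(i)F(i))^T\mathcal E_i(\mathbf V)(A_l(i)+B_l(i)F(i))<V(i),\qquad i=1,\dots,N.$$

Ivanov [13, Theorem 4.1], building on Freiling and Hochhaus [10] and on Dragan, Morozan and Stoica [9], proved convergence of a Gauss–Seidel iteration for (1). He assumes that the initial point dominates a subsolution $\hat{\mathbf X}$ and is itself a supersolution. The second assumption makes the iterates decrease. Later results also use monotone sequences: Li, Han and Zhang [15] start at a subsolution of a stabilizable, exactly observable problem, and Huang, Kuo, Li and Lin [11] use monotone starts in continuous time. For deterministic equations, nonmonotone starts are treated in [7, 8], under stabilizability or its filtering dual.

The closest results without stabilizability belong to nonlinear Perron–Frobenius theory. Jiang [14] and Akian, Gaubert, Lemmens and Nussbaum [1] describe bounded orbits of order-preserving subhomogeneous maps on polyhedral cones. For the semidefinite cone, Lins [16, Theorem 3.1] proves convergence of relaxed iterates if there is an interior fixed point. For (1) this means a solution strictly above $\hat{\mathbf X}$, which does not exist even for $X=X/(1+X)$. We remove this requirement for Riccati equations.

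For $0<\omega\le1$ we consider the iteration

$$X(i)^{(k+1)}=(1-\omega)X(i)^{(k)}+\omega\,\mathcal P\big(i,(X(1)^{(k+1)},\dots,X(i-1)^{(k+1)},X(i)^{(k)},\dots,X(N)^{(k)})\big). \tag{3}$$

It differs from [13, (12)] in two ways. It allows relaxation, and each gain is computed from the newest values instead of being frozen at the start of the sweep. Both methods use one pseudoinverse per mode and sweep. The limit of (3) coincides with Ivanov's whenever his hypotheses hold. Our proofs also apply to the Jacobi version of (3).

Let $\omega<1$ and $\mathbf X^{(0)}\ge\hat{\mathbf X}$. After the preparations of Section 2 we treat three cases.

- Section 3 contains the main result: every bounded sequence (3) converges. The limit solves (1) if the matrices $R(i,\cdot)$ are positive definite there.
- Section 4 allows these matrices to be singular. We obtain convergence to a solution from every point between a subsolution and a supersolution.
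- Section 5 identifies the limit for stabilizable systems.

Each theorem also covers $\omega=1$ under a condition weaker than a decreasing start.

We identify tuples with block diagonal matrices and write $X[x]=x^TXx$. The positive semidefinite cone is $\mathcal K$. For an orthogonal projector $E$ we put $E^\perp=I-E$ and $\mathcal K_E=\{X\in\mathcal K:X=EXE\}$, and $\mathcal K_E^\circ$ consists of the elements of $\mathcal K$ with range $\operatorname{Im}E$. The letters $c,C$ denote positive constants independent of the iteration indices, and $X_k\asymp X_k'$ means $cX'_k\le X_k\le CX_k'$.

We use two standard facts [5]. Sets defined by first-order formulas from semialgebraic data are semialgebraic. A real semialgebraic function of $t$ either vanishes for large $t$ or equals $\alpha t^a(1+O(t^{-b}))$ as $t\to\infty$, with $\alpha\ne0$ and $b>0$.

## 2. The relaxed iteration

We call $g:\mathcal K\to\mathcal K$ a *Riccati map* if

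$$g(X)[x]=\min_u q_X[(x,u)],\qquad q_X=M+\Pi(X),\qquad M\ge0,\qquad \Pi(X)=\sum_lD_l^TXD_l .$$

The sum is finite, and $u$ ranges over a finite-dimensional space, possibly $\{0\}$.

**Lemma 2.1.** *Sums, nonnegative multiples and compositions of Riccati maps are Riccati maps. Every Riccati map has the following properties.*

*(i) It is monotone, and $g(\sum\alpha_jX_j)\ge\sum\alpha_jg(X_j)$ if $\alpha_j\ge0$ and $\sum\alpha_j\le1$. In particular, $X\le\lambda X'$ with $\lambda\ge1$ implies $g(X)\le\lambda g(X')$.*

*(ii) For each $X$ there is a positive linear map $\Lambda$ with $g(X')\le g(X)+\Lambda(X'-X)$ for all $X'\in\mathcal K$. Hence $X_j\to X$ and $g(X_j)\ge H_j\to H$ imply $g(X)\ge H$.*

*(iii) It is semialgebraic, and real analytic on each $\mathcal K_E^\circ$.*

*(iv) If $g$ maps one point of $\mathcal K_E^\circ$ into $\mathcal K_E^\circ$, then it preserves $\mathcal K_E$ and $\mathcal K_E^\circ$ and restricts to a Riccati map on $\operatorname{Im}E$. In that case, for $X,X',X''\in\mathcal K_E^\circ$ and $0<\alpha<1$,*

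$$X^\dagger=(1-\alpha)X'^\dagger+\alpha X''^\dagger\quad\Longrightarrow\quad g(X)^\dagger\ge(1-\alpha)g(X')^\dagger+\alpha g(X'')^\dagger. \tag{4}$$

*Proof.* For sums and compositions, use a separate minimization variable for each minimum that occurs. Property (i) holds because $q_X$ is affine and monotone in $X$ and $g(0)\ge0$. For (ii), let $u=Fx$ be a minimizer at $X$ and put $\Lambda(H)[x]=\Pi(H)[(x,Fx)]$. For (iii), note that $g(X)$ is a generalized Schur complement of $q_X$, and that the block to be pseudoinverted has constant kernel on $\mathcal K_E^\circ$.

The invariance in (iv) follows from (i). After restriction we may take $E=I$. The hypothesis of (4) is equivalent to

$$X[x]=\min\{(1-\alpha)X'[x']+\alpha X''[x'']:\ (1-\alpha)x'+\alpha x''=x\},$$

the variational formula for parallel sums [3]. Since $M\ge0$, it follows that

$$q_X[(1-\alpha)z'+\alpha z'']\le(1-\alpha)q_{X'}[z']+\alpha q_{X''}[z''].$$

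Minimizing gives $g(X)\le((1-\alpha)g(X')^{-1}+\alpha g(X'')^{-1})^{-1}$. □

Property (i) will be used without further mention.

Let $\hat{\mathbf X}$ be a subsolution. As in [15], we move it to the origin. By the Schur complement criterion, the matrix (2) at $\hat{\mathbf X}$, with $\hat X(i)$ subtracted from its upper left block, is positive semidefinite. Therefore every $\mathbf X\ge\hat{\mathbf X}$ lies in the domain. Moreover, $X\mapsto\mathcal P(i,\hat{\mathbf X}+X)-\hat X(i)$, placed in the $i$th block, is a Riccati map that reads only the diagonal blocks of $X$.

Composing the $N$ updates in (3), we find that $X_k=\mathbf X^{(k)}-\hat{\mathbf X}$ satisfies

$$X_{k+1}=g(X_k),\qquad g=(1-\omega)\,\mathrm{id}+\omega f,$$

with Riccati maps $f$ and $g$. Let $X=\mathbf X-\hat{\mathbf X}\ge0$. Induction on $i$ shows that $g(X)\ge X$ if $\mathbf X$ is a subsolution, that $g(X)\le X$ if it is a supersolution, and that $g(X)=X$ exactly when it is a solution.

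We replace the decreasing start by the following condition:

$$\text{for every }\varepsilon>0\text{ there is }k\text{ with }X_{k+1}\le(1+\varepsilon)X_k. \tag{D}$$

Once this inequality holds, it holds for all larger $k$. The next lemma is an order-theoretic variant of Ishikawa's argument [12].

**Lemma 2.2.** *If $\omega<1$ and $(X_k)$ is bounded, then (D) holds.*

*Proof.* Since $X_{k+1}\ge(1-\omega)X_k$, the ranges increase. After discarding finitely many terms they are constant. Then $X_m\le CX_0$ for all $m$, so $X_{k+m}\le CX_k$ for all $k,m$.

The numbers $\lambda_k=\min\{\lambda\ge1:X_{k+1}\le\lambda X_k\}$ decrease to some $\lambda$. Suppose $\lambda>1$, and fix $m$. For $j\ge k$ put $\Delta_j=\lambda_kX_j-X_{j+1}\ge0$. Then

$$\Delta_{j+1}=(1-\omega)\Delta_j+\omega\big(\lambda_kf(X_j)-f(X_{j+1})\big)\ge(1-\omega)\Delta_j.$$

Choose $x_k$ with $X_{k+m}[x_k]=1$ and $X_{k+m+1}[x_k]=\lambda_{k+m}$. For $k\le j\le k+m$ we get

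$$0\le\Delta_j[x_k]\le(1-\omega)^{-m}(\lambda_k-\lambda_{k+m})\to0\qquad(k\to\infty).$$

Hence $X_k[x_k]\to\lambda^{-m}$, and so $1\le C\lambda^{-m}$. This fails for large $m$. □

## 3. The bounded case

In Lemmas 3.1–3.4, $(X_k)$ is a bounded orbit of a Riccati map $g$ and satisfies (D). Its ranges eventually decrease, so they become constant. We discard finitely many terms and restrict $g$ to the common range. Then

$$X_k>0,\qquad X_{k+m}\le CX_k\quad(k,m\ge0),\qquad X_{k+1}\le(1+o(1))X_k. \tag{5}$$

For $0\le\varepsilon<1$, the set $\mathcal W_\varepsilon=\{W\ge0:g(W)\ge(1-\varepsilon)W\}$ is convex, contains $0$, and is invariant under $g$. It has an element of largest range; let $P_\varepsilon$ be the projector onto that range. Lemma 2.1(iv) applies with $E=P_\varepsilon$.

The projectors increase with $\varepsilon$. So there are $\varepsilon_0\in(0,1)$ and $P\ge P_0$ with $P_\varepsilon=P$ for $0<\varepsilon\le\varepsilon_0$. We put

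$$U_k=PX_kP,\qquad W_k=g^k(P).$$

Note that $W_k\le CX_k$.

Let $\sigma(X)$ be the greatest element of $\mathcal K_{P_0}$ below $X$, the shorted operator of [2]. It is monotone and homogeneous, and $\sigma(X)^\dagger=P_0X^\dagger P_0$ for $X\in\mathcal K_P^\circ$. We also use

$$X[x+y]\le(1+\delta)\big(X[x]+\delta^{-1}X[y]\big)\qquad(X\ge0,\ \delta>0). \tag{6}$$

We first find a fixed point asymptotically below the orbit. It need not be the limit, because decaying components can make a nonvanishing contribution (Example 4.1). Lemmas 3.2–3.4 control that contribution.

**Lemma 3.1.** *We have $P_0^\perp X_kP_0^\perp\to0$. There is a fixed point $Y\in\mathcal K_{P_0}^\circ$ with $Y\le(1+o(1))X_k$. For each $\delta>0$ there is $m$ such that $g^m(\sigma(X_k))\le(1+\delta)Y$ for all large $k$.*

*Proof.* The means $\Xi_m=\frac1m\sum_{k<m}X_k$ satisfy $g(\Xi_m)\ge\Xi_m+(X_m-X_0)/m$. By Lemma 2.1(ii), their cluster points belong to $\mathcal W_0\subseteq\mathcal K_{P_0}$. Hence $\liminf\operatorname{tr}(P_0^\perp X_kP_0^\perp)=0$, and (5) gives the first claim.

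Choose $W\in\mathcal W_0\cap\mathcal K_{P_0}^\circ$ with $W\le X_0$. Then $W\le\Sigma_k:=\sigma(X_k)$ for all $k$. Thus the cluster points of $(\Sigma_k)$ form a compact subset of $\mathcal K_{P_0}^\circ$, on which $g$ is continuous. Moreover,

$$g(\Sigma_k)\le\Sigma_{k+1}\le(1+o(1))\Sigma_k.$$

So each cluster point $H$ satisfies $g(H)\le H$, and $g^m(H)$ decreases to a fixed point $Y_H\ge W$.

For each $\delta\in(0,1)$, some $\Sigma_k$ dominates $(1-\delta)Y_H$, and then so do all later ones. Hence $Y_H\le(1+o(1))\Sigma_k$. For any other cluster point $H'$ this gives $Y_H\le H'$, and so $Y_H\le Y_{H'}$. By symmetry, all the $Y_H$ equal one matrix $Y$.

Finally, given $\delta'>0$, compactness provides finitely many cluster points $H_j$ such that each late $\Sigma_k$ is below some $(1+\delta')H_j$. Choose $m$ with $g^m(H_j)\le(1+\delta')Y$ for all $j$, and take $(1+\delta')^2\le1+\delta$. □

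In particular $X_k-U_k\to0$. If $P_0=0$, then $X_k$ tends to the fixed point $0$. We therefore assume $P_0\ne0$.

**Lemma 3.2.** *We have $U_k\asymp W_k$. For each $\delta\in(0,1)$ there is $m$ such that, for all large $k$,*

$$g^j(U_k)\ge(1-\delta)U_{k+j}\quad\text{for all }j\ge0,\qquad g^m(\sigma(U_k))\le(1+\delta)Y. \tag{7}$$

*Proof.* If $P=I$, this follows from $X_0>0$ and Lemma 3.1. Let $P\neq I$.

*Step 1: splitting the map.* Put

$$\mathcal Z=\operatorname{Ker}q_P,\qquad \mathcal U=\{u:(0,u)\in\mathcal Z\},\qquad \mathcal Z'=\operatorname{Im}P\times\mathcal U^\perp.$$

The $x$-components of $\mathcal Z$ fill $\operatorname{Ker}g(P)=\operatorname{Ker}P$. So each $z=(x,u)$ decomposes uniquely as $z'+z_0$ with $z'\in\mathcal Z'$ and $z_0\in\mathcal Z$. As $u$ varies, $z'$ and $z_0$ vary independently, subject only to having $x$-components $Px$ and $P^\perp x$.

Define $h(V)[x]=\min_{z_0}\Pi(V)[z_0]$. This is a homogeneous Riccati map with values in $\mathcal K_{P^\perp}$.

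Let $W\in\mathcal K_P$ with $W\ge wP$, $0<w\le1$, and let $V\in\mathcal K_{P^\perp}$. Then $q_W[z]=q_W[z']\ge cw|z'|^2$. Hence $\Pi(V)[z']\le\gamma^2q_W[z']$ with $\gamma=C\sqrt{\|V\|/w}$. By Cauchy–Schwarz,

$$\big|q_{W+V}[z]-q_W[z']-\Pi(V)[z_0]\big|\le(\gamma+\gamma^2)\big(q_W[z']+\Pi(V)[z_0]\big).$$

Minimizing, we obtain for $2\gamma\le\beta\le1$

$$(1-\beta)\big(g(W)+h(V)\big)\le g(W+V)\le(1+\beta)\big(g(W)+h(V)\big). \tag{8}$$

*Step 2: the iterates of $h$ decay exponentially.* Suppose $h(V)\ge V$ for some nonzero $V\in\mathcal K_{P^\perp}$. Take $W\in\mathcal W_{\varepsilon_0/2}\cap\mathcal K_P^\circ$. By (8), $W+\eta V\in\mathcal W_{\varepsilon_0}$ for small $\eta>0$, contrary to the definition of $P$.

Consider the symmetric matrices on $\operatorname{Ker}P$ that lie below $h(V)-V$ for some $V\in\mathcal K_{P^\perp}$ of trace one. They form a convex set, closed by Lemma 2.1(ii), which omits $0$. Separation gives a positive linear functional $\varphi$ with

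$$\varphi(h(V))\le\varphi(V)-\operatorname{tr}V\qquad(V\in\mathcal K_{P^\perp}).$$

Thus $\operatorname{tr}V\le\varphi(V)\le C\operatorname{tr}V$, and $\|h^j(V)\|\le C\theta^j\|V\|$ for some $\theta\in(0,1)$.

*Step 3: iterating (8).* Choose $0<\varepsilon\le\varepsilon_0$ with $\varrho:=\sqrt{\theta/(1-\varepsilon)}<1$. Comparison with an element of $\mathcal W_\varepsilon\cap\mathcal K_P^\circ$ gives $W_k\ge c(1-\varepsilon)^kP$.

Suppose that $W\in\mathcal K_P$, $W\ge aW_k$ with $0<a\le1$, and that $V\in\mathcal K_{P^\perp}$, $\|V\|\le b\theta^k$. Put $\beta_i=C\sqrt{b/a}\,\varrho^{k+i}$. If $\beta_0<1$, induction with (8) gives

$$\prod_{i<j}(1-\beta_i)\,\big(g^j(W)+h^j(V)\big)\le g^j(W+V)\le\prod_{i<j}(1+\beta_i)\,\big(g^j(W)+h^j(V)\big). \tag{9}$$

Take $k=0$, $W=P$ and $V=bP^\perp$ with $b$ small. Since $X_0>0$, we get $X_j\asymp W_j+h^j(P^\perp)$. Thus $U_k\asymp W_k$ and $V_k:=P^\perp X_kP^\perp\asymp h^k(P^\perp)$. Applying $h^k$ to $h^m(P^\perp)\le C\theta^mP^\perp$ also gives

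$$V_{k+m}\le C\theta^mX_k.$$

Fix $\delta'>0$. By (6), $X_k\le(1+\delta')(U_k+V_k/\delta')$. Apply (9) and compress by $P$. This yields $U_{k+j}\le(1+\delta')(1+o(1))g^j(U_k)$ as $k\to\infty$, uniformly in $j$, which proves the first part of (7).

For fixed $m'$, (5) and (6) give

$$U_{k+m'}\le(1+\delta')\big(X_{k+m'}+V_{k+m'}/\delta'\big)\le(1+\delta')\big(1+o(1)+C\theta^{m'}/\delta'\big)X_k.$$

Choosing $\delta'$ small and then $m'$ large makes the factor arbitrarily close to one for large $k$. Apply $\sigma$ and Lemma 3.1 to obtain the second part. □

**Lemma 3.3.** *We have $W_{k+m}\le CW_k$ and $W_{2k}\ge cW_k$. There is $c_1\in(0,1)$ with the following property. For every $\eta>0$ there is an integer $K$ such that, for all large $k$ and all $t\ge Kk$,*

$$g^{t-k}\big(\tfrac14Y+\eta W_k\big)\ge c_1U_t. \tag{10}$$

*Proof.* We work on $\operatorname{Im}P$, of dimension $d$, so that $W_0=I$. Choose $C_0\ge1$ with $W_m\le C_0I$ for all $m$. Then $W_{k+m}\le C_0W_k$.

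*Step 1: comparison with a semialgebraic curve.* For real $t\ge2$, let $H(t)$ maximize the determinant on $\{H\in\mathcal W_{1/t}:H\le I\}$. This set is compact and convex and contains a positive definite matrix, so the maximizer is unique. Hence $H(t)$ is semialgebraic, and $\det H(t)\asymp t^{-a}$ for some $a\ge0$. Also

$$W_k\ge g^k(H(k))\ge(1-1/k)^kH(k)\ge H(k)/4.$$

We claim that $e_k=k^a\det W_k$ is bounded. Fix $\gamma\in(0,1)$ with $2^a\gamma C_0^{d-1}\le1$. If $W_{2k}\ge\gamma W_k$ fails, then $e_{2k}\le e_k$.

If it holds, put $\rho=\gamma^{1/k}$ and

$$H=\sum_{j=0}^{k-1}\rho^{-j}W_{k+j}\Big/\sum_{j=0}^{k-1}\rho^{-j}.$$

Concavity and $\rho^{-k}W_{2k}\ge W_k$ give $g(H)\ge\rho H$. Moreover $\gamma W_k/C_0\le H\le C_0I$. Thus $H/C_0$ competes in the definition of $H(t)$ for $t=k/\log(1/\gamma)$, once $k$ is large. This bounds $e_k$, and hence $e_{2k}$, by a constant.

In both cases $e_{2k}\le\max(e_k,C)$. So $e_k$ is bounded along the powers of two, and then everywhere because $W_{k+m}\le C_0W_k$.

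Together with $W_k\ge H(k)/4$, this gives $W_k\asymp H(k)$. It also gives $\det W_{2k}\asymp\det W_k$, and therefore $W_{2k}\ge cW_k$.

*Step 2: uniform decay on $\operatorname{Ker}P_0$.* We show that for each $\eta>0$ there is $K$ with

$$P_0^\perp W_{Kk}P_0^\perp\le\eta\,P_0^\perp W_kP_0^\perp\qquad\text{for large }k. \tag{11}$$

This is trivial if $P_0=P$. Otherwise let $\Theta(t)$ be the square root of the compression of $H(t)$ to $\operatorname{Ker}P_0$. Lemma 3.1 gives $\Theta(k)\to0$. By Step 1, the matrices $\Phi_j(k)=\Theta(2^jk)\Theta(k)^{-1}$ are bounded uniformly in $j$ and $k$.

Semialgebraicity gives $\Phi_1(k)=\Gamma+O(k^{-b})$ for some matrix $\Gamma$ and some $b>0$. Since $\Phi_j(k)\to\Gamma^j$ as $k\to\infty$, the powers of $\Gamma$ are bounded. Hence, uniformly in $j$,

$$\Phi_j(k)-\Gamma^j=\sum_{i<j}\Gamma^{j-1-i}\big(\Phi_1(2^ik)-\Gamma\big)\Phi_i(k)=O(k^{-b}).$$

For fixed $k$ we have $\Phi_j(k)\to0$ as $j\to\infty$. It follows that $\Gamma^j\to0$. So $\|\Phi_j(k)\|^2\le\eta$ for a suitable $j$ and all large $k$. Since $W_k\asymp H(k)$ and $\eta$ is arbitrary, (11) follows.

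*Step 3: proof of (10).* We have $P_0W_kP_0\le CY$ and $Y\le CW_k$. By (6), $P_0^\perp W_kP_0^\perp\le CW_k$. Using (6) again with (11), we get

$$W_{Kk}\le C\big(\tfrac14Y+\eta W_k\big),$$

where $C$ does not depend on $\eta$. Apply $g^{t-k}$. Since $t-k+Kk\le2t$, the matrix $W_{t-k+Kk}$ dominates a fixed multiple of $W_{2t}$, hence of $W_t$, hence of $U_t$. □

The next lemma raises the constant in (10) arbitrarily close to one when all of $Y$ is kept.

**Lemma 3.4.** *For all $\varepsilon,\eta>0$ there is an integer $K$ such that, for all large $s$ and all $t\ge Ks$,*

$$g^{t-s}(Y+\eta W_s)\ge(1-\varepsilon)U_t.$$

*Proof.* Choose $\tau>1$ and then $\delta\in(0,1)$ such that

$$\frac{1/\tau+\delta}{c_1}\le\frac\varepsilon2,\qquad \frac\tau{1-\delta}-\frac{\tau-1}{1+\delta}\le2.$$

We may decrease $\eta$. By Lemma 3.1 and $W_s\le CX_s$, we can therefore assume $\eta\le\delta$ and

$$G_s:=(1-\delta)Y+\eta W_s\le X_s$$

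for large $s$. Fix such an $s$ and put $G_t=g^{t-s}(G_s)\in\mathcal K_P^\circ$. Then

$$(1-\delta)Y+\eta W_t\le G_t\le U_t.$$

Suppose $G_k\ge\vartheta U_k$ for some $k\ge s$ and $\vartheta\in[0,1]$. Define $J\in\mathcal K_P^\circ$ by

$$J^\dagger=U_k^\dagger+\tau(G_k^\dagger-U_k^\dagger).$$

Diagonalize $U_k$ and $G_k$ simultaneously by a congruence. A relative eigenvalue $y\in[\vartheta,1]$ of $G_k$ corresponds to the eigenvalue $y'=y/(y+\tau(1-y))$ of $J$, and $1-y=(1-y')(1-y+y/\tau)$. Hence

$$J\ge G_k/\tau,\qquad G_k\ge(1-\beta)U_k+\beta J,\qquad \beta=1-\vartheta+\vartheta/\tau. \tag{12}$$

Compressing the definition of $J$ by $P_0$ gives

$$\sigma(G_k)^\dagger=(1-1/\tau)\,\sigma(U_k)^\dagger+\sigma(J)^\dagger/\tau.$$

Take $m$ from (7) and apply (4) to $g^m$ on $\mathcal K_{P_0}^\circ$. Since $g^m(\sigma(G_k))\ge(1-\delta)Y$, we obtain

$$g^m(\sigma(J))^\dagger\le\Big(\frac\tau{1-\delta}-\frac{\tau-1}{1+\delta}\Big)Y^\dagger\le2Y^\dagger.$$

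So $g^m(J)\ge Y/2$. By (12), also $g^m(J)\ge(\eta/\tau)W_{k+m}$. Averaging the two bounds gives

$$g^m(J)\ge\tfrac14Y+\tfrac{\eta}{2\tau}W_{k+m}.$$

By (10) there is an integer $K'$, independent of $s,k,\vartheta$ for large $s$, such that $g^{t-k}(J)\ge c_1U_t$ for $t\ge K'k$. Now (7), (12) and concavity give $G_t\ge\vartheta'U_t$ for $t\ge K'k$, where $\vartheta'=(1-\beta)(1-\delta)+\beta c_1$. Thus

$$1-\vartheta'\le(1-c_1)(1-\vartheta)+1/\tau+\delta.$$

Start with $k=s$ and $\vartheta=0$, and repeat this step $\nu$ times, where $(1-c_1)^\nu\le\varepsilon/2$. The lemma follows with $K=(K')^\nu$. □

We can now prove the main result. The use of semialgebraicity to exclude oscillation goes back, in the theory of stochastic games, to Bewley and Kohlberg [4]; see also [6].

**Theorem 3.1.** *Let $\hat{\mathbf X}$ be a subsolution and $\mathbf X^{(0)}\ge\hat{\mathbf X}$. Assume $0<\omega<1$, or assume $\omega=1$ and (D). Then:*

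*(i) The sequence (3) is well defined, and it converges if and only if it is bounded.*

*(ii) Its limit $\tilde{\mathbf X}$ is a subsolution. It solves (1) if $R(i,\tilde{\mathbf X})>0$ for all $i$, in particular if $R(i,\hat{\mathbf X})>0$ for all $i$.*

*Proof.* Let the sequence be bounded. By Lemma 2.2 the preceding lemmas apply. Fix a vector $x$ and $\varepsilon\in(0,\frac12)$. By Lemma 3.1 there are $k_0$ and $\eta\in(0,\varepsilon]$ with

$$(1-\varepsilon)Y+\eta W_j\le X_{k_0}\qquad\text{for all }j. \tag{13}$$

Let $K$ be five times the integer of Lemma 3.4 for $\varepsilon$ and $\eta/C_0$, where $W_{k+m}\le C_0W_k$.

*Step 1: a comparison sequence.* For a large integer $t$, put $s=\lfloor t/K\rfloor$ and

$$G_j=(1-\varepsilon)Y+\eta W_j\quad(j\le3s),\qquad G_{j+1}=g(G_j)\quad(j\ge3s).$$

Then $G_{j+1}\le g(G_j)$ and $\eta W_j\le G_j\le CW_j$ for all $j$. By Lemma 3.3 there is $C_1\ge1$, independent of $t$, with

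$$G_j\le C_1G_{j'}\qquad(s\le j,j'\le t+1). \tag{14}$$

For $t-2s\le j\le t$, put $s'=3s+t-j\in[3s,5s]$. Then $G_{3s}\ge(1-\varepsilon)(Y+\eta W_{s'}/C_0)$, so Lemma 3.4 gives

$$G_j=g^{t-s'}(G_{3s})\ge(1-\varepsilon)^2U_t. \tag{15}$$

*Step 2: polynomial smoothing.* Put $\zeta=\varepsilon/(8C_1)$. Choose a Landau kernel $\kappa(y)=c_\nu(1-y^2)^\nu$ with

$$\int_{-1}^1\kappa=1-\varepsilon/2,\qquad \kappa(y)\le\zeta\quad\text{for }\tfrac1{2K}\le|y|\le1.$$

Its degree does not depend on $t$. Define the matrix polynomial

$$\Psi(\xi)=\frac1t\sum_{j=s}^t\kappa\Big(\frac{j-\xi}t\Big)G_j.$$

Let $t$ be large and $2s\le\xi\le t-s$. The weights are nonnegative, and by comparison with the integral their sum is at most $1$. Those with $|j-\xi|\le s$ sum to at least $1-\varepsilon$, and the others to at most $\zeta$. Hence (13)–(15) give

$$\Psi(2s)\le(1+\varepsilon)X_{k_0},\qquad \Psi(t-s)\ge(1-\varepsilon)^3U_t.$$

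By concavity and (14),

$$g(\Psi(\xi))\ge\frac1t\sum_{j=s}^t\kappa\Big(\frac{j-\xi}t\Big)G_{j+1}\ge\frac{G_s}{2C_1}.$$

Shifting the summation index therefore yields

$$\Psi(\xi+1)\le g(\Psi(\xi))+\frac\zeta tG_s\le\Big(1+\frac\varepsilon t\Big)g(\Psi(\xi)).$$

*Step 3: a semialgebraic value function.* For real $T\ge1$, let $\ell(T)\in[0,\infty]$ be the supremum of $\Omega(T)[x]$ over all symmetric matrix polynomials $\Omega$ of degree at most $2\nu$ such that $\Omega(0)\le(1+\varepsilon)X_{k_0}$ and

$$\Omega(\xi)\ge0,\qquad \Omega(\xi+1)\le(1+\varepsilon/T)\,g(\Omega(\xi))\qquad(0\le\xi\le T).$$

The function $\ell$ is semialgebraic. For integer $T$, induction gives

$$\ell(T)\le(1+\varepsilon)e^\varepsilon X_{k_0+T}[x].$$

So $\ell$ is bounded on the integers, and hence has a finite limit as $T\to\infty$.

The polynomial $\Omega(\xi)=\Psi(2s+\xi)$ shows that $\ell(t-3s)\ge(1-\varepsilon)^3U_t[x]$ for all large $t$. Since $X_t-U_t\to0$,

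$$(1-\varepsilon)^3\limsup_kX_k[x]\le\lim_{T\to\infty}\ell(T)\le(1+\varepsilon)e^\varepsilon\liminf_kX_k[x].$$

Let $\varepsilon\to0$. Then $X_k[x]$ converges for every $x$, which proves (i).

In (3), the arguments of $\mathcal P(i,\cdot)$ tend to $\tilde{\mathbf X}$ and its values tend to $\tilde X(i)$. Lemma 2.1(ii) gives $\mathcal P(i,\tilde{\mathbf X})\ge\tilde X(i)$. If $R(i,\tilde{\mathbf X})>0$, continuity gives equality. Finally, $R(i,\tilde{\mathbf X})\ge R(i,\hat{\mathbf X})$. □

In all examples below, $N=1$, $Q=0$, $L=0$ and $\hat X=0$.

**Example 3.1.** For $\omega=1$, condition (D) cannot be omitted. Take $r=0$, $B_0=R=I_2$ and $A_0=2\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. This system is stabilizable. Starting from $\operatorname{diag}(3,0)$, both (3) and [13, (12)] alternate between $\operatorname{diag}(3,0)$ and $\operatorname{diag}(0,3)$.

**Example 3.2.** The condition $\mathbf X^{(0)}\ge\hat{\mathbf X}$ cannot be omitted. Take $r=0$, $B_0=0$ and $R=1$. Let $A_0$ be $a$ times the plane rotation through $\pi/4$, where $a^4=(2-\omega)/\omega$. On traceless symmetric matrices, (3) is a rotation with eigenvalues $1-\omega\pm\mathrm i\omega a^2$. Its nonzero orbits there are bounded and do not converge.

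## 4. The positive semidefinite case

The map $\mathcal P$ can be discontinuous where some $R(i,\mathbf X)$ is singular. We need an additional argument to show that the limit is a solution. Analyticity is used for a related purpose in [16, Section 5].

**Lemma 4.1.** *Let $g$ be a Riccati map, and let $Y,\bar Y,Z\in\mathcal K_E^\circ$ satisfy*

$$g(Y)=Y\le\bar Y=g(\bar Y),\qquad Y\le Z\le g(Z),\qquad Z\ne Y.$$

*Put $Y_t=Y+t(\bar Y-Y)$. There is a positive linear functional $\varphi$ with $\varphi(Z-Y)>0$ and $\varphi(g^k(Y_t))=\varphi(Y_t)$ for all $k\ge0$ and $t\ge0$.*

*Proof.* Take $\Lambda$ from Lemma 2.1(ii) at $Y$. Since $0\le g(0)\le Y-\Lambda(Y)$, the map $\Lambda$ preserves $\mathcal K_E$ and has bounded powers on its span. Hence

$$\varphi(X)=\lim_{m\to\infty}\frac1m\sum_{j<m}\operatorname{tr}\Lambda^j(EXE)$$

exists, and $\varphi\circ\Lambda=\varphi$ on that span. It follows that $\varphi(g(X))\le\varphi(X)$ on $\mathcal K_E$. From $Z-Y\le\Lambda(Z-Y)$ we get $\varphi(Z-Y)\ge\operatorname{tr}(Z-Y)>0$.

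For $0\le t\le1$, concavity gives $g^k(Y_t)\ge Y_t$, so $\varphi(g^k(Y_t))=\varphi(Y_t)$. Both sides are analytic for $t\ge0$ by Lemma 2.1(iii), so the identity holds for all $t\ge0$. □

**Theorem 4.1.** *Let $\hat{\mathbf X}\le\mathbf X^{(0)}\le\bar{\mathbf X}$, where $\hat{\mathbf X}$ is a subsolution and $\bar{\mathbf X}$ is a supersolution. Assume $0<\omega<1$, or assume $\omega=1$ and (D). Then (3) converges to a solution of (1), whether or not the matrices $R(i,\cdot)$ are singular.*

*Proof.* The iterates remain between $\hat{\mathbf X}$ and $\bar{\mathbf X}$. By Theorem 3.1, $X_k\to Z$ with $g(Z)\ge Z$.

We use the reduction and notation of Section 3. Let $\bar X$ be the shorted operator of $\bar{\mathbf X}-\hat{\mathbf X}$ to the common range of the $X_k$. On that range, $\bar X\ge X_k>0$ and $g(\bar X)\le\bar X$. The sequence $g^k(\bar X)$ decreases to a matrix $\bar Y$, which is a fixed point by monotonicity and Lemma 2.1(ii). We have $Y\le Z\le\bar Y$, and all three matrices lie in $\mathcal K_{P_0}^\circ$.

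Suppose $Z\ne Y$, and take $\varphi$ from Lemma 4.1. Given $\varepsilon>0$, choose $\eta>0$ with $\eta I\le\varepsilon\bar X$. Then

$$(1+\varepsilon)\bar X\ge\bar Y+\eta I=\tfrac12(Y+2\eta I)+\tfrac12Y_2.$$

Since $(W_s)$ is bounded and $U_t\to Z$, Lemma 3.4 gives $\liminf_k\varphi(g^k(Y+2\eta I))\ge\varphi(Z)$. Apply $\varphi\circ g^k$ to the displayed inequality and let $k\to\infty$:

$$(1+\varepsilon)\varphi(\bar Y)\ge\tfrac12\varphi(Z)+\tfrac12\varphi(2\bar Y-Y)=\varphi(\bar Y)+\tfrac12\varphi(Z-Y).$$

This is false for small $\varepsilon$. Hence $Z=Y$ is a fixed point. □

The hypotheses of [13, Theorem 4.1] are the special case $\mathbf X^{(0)}=\bar{\mathbf X}$, in which (D) holds with $k=0$. In that case both (3) and Ivanov's iteration decrease to the greatest subsolution below $\bar{\mathbf X}$, so their limits agree.

**Example 4.1.** Without a supersolution, the limit in the singular case need not be a solution. Let $n=4$, $r=2$, $\omega=1$ and

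$$\mathcal P(X)[x]=\min_{u\in\mathbb R^3}\Big\{u_2^2+X[(x_1,\,x_1+x_2+u_1,\,x_3+u_2,\,0)]+X[(0,0,u_1,0)]+X[(x_4,u_3,0,0)]\Big\}.$$

Starting from $X_0=I$, induction gives

$$X_k[x]=x_1^2+a_k(x_2+kx_1)^2+b_kx_3^2+x_4^2,$$

where $b_{k+1}^{-1}=b_k^{-1}+1$ and $a_{k+1}^{-1}=a_k^{-1}+b_k^{-1}$. Thus $b_k=1/(k+1)$ and $a_k=2/(k^2+k+2)$. Inequality (6) with $\delta=\sqrt{a_k}$ verifies (D). The limit is $Z=\operatorname{diag}(3,0,0,1)$, whereas $\mathcal P(Z)=\operatorname{diag}(3,0,0,3)$.

For every $\eta>0$, the orbit of $Z+\eta I$ tends to $\operatorname{diag}(5+\eta,0,0,3+\eta)$. So the limits in Theorem 3.1 need not be Lyapunov stable, unlike the interior fixed points in [16].

## 5. The stabilizable case

The limit in [13, Theorem 4.1(ii)] is called maximal, but this needs a further condition. In Example 3.1 the start $X^{(0)}=0$ meets all hypotheses of that theorem and is stationary, although $3I$ is a larger solution.

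The following theorem gives the exact condition for (3). Existence of a maximal solution under stabilizability is a familiar result (compare [9, 10]), and [7, 8] contain deterministic counterparts of the convergence statement.

**Theorem 5.1.** *Let the system be stabilizable, let $\hat{\mathbf X}$ be a subsolution, and let $\mathbf X^{(0)}\ge\hat{\mathbf X}$. Assume $0<\omega<1$, or assume $\omega=1$ and $\operatorname{Im}X_1\subseteq\operatorname{Im}X_0$. Put $\mathcal V=\operatorname{Im}(\mathbf X^{(nN)}-\hat{\mathbf X})$. Then:*

*(i) The sequence (3) converges to a solution. It is the greatest subsolution $\mathbf X\ge\hat{\mathbf X}$ with $\operatorname{Im}(\mathbf X-\hat{\mathbf X})\subseteq\mathcal V$.*

*(ii) A maximal solution $\mathbf X^+$ exists. It is the limit if and only if $\operatorname{Im}(\mathbf X^+-\hat{\mathbf X})\subseteq\mathcal V$. This holds whenever $\mathbf X^{(0)}>\hat{\mathbf X}$.*

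*Proof.* Insert the gains of Definition 1.1 into the minima defining $g$. This gives $t_0>0$ and $\theta<1$ with $g(t\mathbf V)\le\theta t\mathbf V$ for $t\ge t_0$. Hence every orbit of $g$ eventually stays below $t_0\mathbf V$.

The ranges of the $X_k$ are monotone, and they remain constant once two consecutive ones agree. So they equal $\mathcal V$ for $k\ge nN$. Restrict $g$ to $\mathcal V$ and define $\mathcal W_0$ and $P_0$ there as in Section 3.

Choose $W\in\mathcal W_0\cap\mathcal K_{P_0}^\circ$ below $X_{nN}$. Let $\bar X\ge X_{nN}$ be the shorted operator of $t\mathbf V$ to $\mathcal V$, for a large $t$. Then $g^k(W)$ increases to a fixed point $Y$, and $g^k(\bar X)$ decreases to a fixed point $\bar Y\ge Y$. Both lie in $\mathcal K_{P_0}^\circ$.

If $Y\ne\bar Y$, Lemma 4.1 with $Z=\bar Y$ produces orbits on which $\varphi$ is constant and arbitrarily large. This contradicts the common eventual bound $t_0\mathbf V$. So $Y=\bar Y$, and $X_k\to Y$ by comparison. The matrix $Y$ does not depend on $t$, and every element of $\mathcal W_0$ lies below $\bar X$ for large $t$. Hence $Y$ is the greatest element of $\mathcal W_0$, which proves (i).

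Now let $X_0>0$. For each subsolution $\mathbf X\ge\hat{\mathbf X}$, a small positive multiple of $\mathbf X-\hat{\mathbf X}$ lies below all $X_k$, so its range lies in $\mathcal V$. By (i), all such starts have the same limit $\mathbf X^+$. An arbitrary subsolution lies below one such start, hence below all its iterates, and hence below $\mathbf X^+$. Thus $\mathbf X^+$ is maximal, and the criterion follows from (i). □

## 6. Conclusion

Above a subsolution, boundedness is necessary and sufficient for convergence of the under-relaxed iteration (3). The proof requires no monotone start, no stabilizability and no solution strictly above the subsolution. The limit solves (1) in the positive definite case, and also in the semidefinite case when a supersolution dominates the initial point. Under stabilizability, the range of one iterate determines the limit. We have not treated nonmonotone starts for the variant with frozen gains, and we claim no rate of convergence.

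## 7. References

[1] Akian, M., Gaubert, S., Lemmens, B. & Nussbaum, R. (2006). Iteration of order preserving subhomogeneous maps on a cone. *Math. Proc. Cambridge Philos. Soc.*, Vol. 140, 157–176.

[2] Anderson, W.N. (1971). Shorted operators. *SIAM J. Appl. Math.*, Vol. 20, 520–525.

[3] Anderson, W.N. & Duffin, R.J. (1969). Series and parallel addition of matrices. *J. Math. Anal. Appl.*, Vol. 26, 576–594.

[4] Bewley, T. & Kohlberg, E. (1976). The asymptotic theory of stochastic games. *Math. Oper. Res.*, Vol. 1, 197–208.

[5] Bochnak, J., Coste, M. & Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

[6] Bolte, J., Gaubert, S. & Vigeral, G. (2015). Definable zero-sum stochastic games. *Math. Oper. Res.*, Vol. 40, 171–191.

[7] Callier, F.M. & Winkin, J. (1995). Convergence of the time-invariant Riccati differential equation towards its strong solution for stabilizable systems. *J. Math. Anal. Appl.*, Vol. 192, 230–257.

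[8] de Souza, C.E., Gevers, M. & Goodwin, G.C. (1986). Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices. *IEEE Trans. Automat. Control*, Vol. 31, 831–838.

[9] Dragan, V., Morozan, T. & Stoica, A.M. (2010). Iterative algorithm to compute the maximal and stabilising solutions of a general class of discrete-time Riccati-type equations. *Internat. J. Control*, Vol. 83, 837–847.

[10] Freiling, G. & Hochhaus, A. (2003). Properties of the solutions of rational matrix difference equations. *Comput. Math. Appl.*, Vol. 45, 1137–1154.

[11] Huang, T.-M., Kuo, Y.-C., Li, R.-C. & Lin, W.-W. (2024). Numerical solutions for stochastic continuous-time algebraic Riccati equations. arXiv:2401.11774.

[12] Ishikawa, S. (1976). Fixed points and iteration of a nonexpansive mapping in a Banach space. *Proc. Amer. Math. Soc.*, Vol. 59, 65–71.

[13] Ivanov, I. (2012). Iterations for a general class of discrete-time Riccati-type equations: a survey and comparison. IntechOpen, doi:10.5772/45718.

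[14] Jiang, J.F. (1996). Sublinear discrete-time order-preserving dynamical systems. *Math. Proc. Cambridge Philos. Soc.*, Vol. 119, 561–574.

[15] Li, H., Han, C. & Zhang, H. (2018). Optimal control and stabilization problem for discrete-time Markov jump systems with indefinite weight costs. arXiv:1803.07270.

[16] Lins, B. (2023). Bounded fixed point sets and Krasnoselskii iterates of Thompson metric nonexpansive maps. arXiv:2306.10333.
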